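\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{The Price of Independent Random Features\\ is a Log-Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random features model is only as good as the span of the features it draws. The standard guarantee, due to Bach, asks for about $d\log d$ independent draws, where $d$ is the effective dimension of the kernel. It matches the lower bounds only up to logarithms, and the general methods known to close this gap give up independence.

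We find how many independent draws it takes to approximate a target function. If leverage scores are integrated over all scales, then $\log\det(I+L/\lambda)$ draws give expected squared error $2\lambda$ for every representation of a kernel with integral operator $L$. A truncated form of this count suffices with constant probability. We prove matching lower bounds for every spectrum. When the eigenvalues decay polynomially the logarithm disappears, and every representation attains the best rate possible for any choice of features. Ordinary leverage score sampling does not.
\end{abstract}

\section{Introduction}

Random features turn a kernel method into a linear model of modest size \cite{rr}. We draw $m$ features once and then fit their coefficients. Every later cost grows with $m$, so we would like to know how small it can be.

Fix a positive-definite kernel $K$ and an input distribution $\mathcal X$ with $\E_{x\sim\mathcal X}K(x,x)<\infty$. Assume that $H=L^2(\mathcal X)$ is separable, and let $L\neq0$ be the integral operator of $K$ on $H$. It has summable eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ and orthonormal eigenfunctions $e_j$. If its rank is finite, we pad the eigenvalues with zeros.

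\begin{defn}
A \emph{representation} of $K$ is a distribution $\Omega$ and a measurable family of features $\phi_\omega=\phi(\cdot,\omega)\in H$ such that
\begin{equation}\label{rep}
L=\E_{\omega\sim\Omega}\left[\phi_\omega\otimes\phi_\omega\right].
\end{equation}
A \emph{policy} is a probability density $q$ with respect to $\Omega$, from which we draw i.i.d.\ samples $\omega_1,\omega_2,\dots$.
\end{defn}

Equation \eqref{rep} is the usual identity $K(x,y)=\E\,\phi(x,\omega)\phi(y,\omega)$, read in $L^2$. Let $P$ be the orthogonal projection onto the span of the sampled features. The best our model can do on a target $f$ is
\[
\err(f)=\min_{c}\Big\|f-\sum_i c_i\phi_{\omega_i}\Big\|^2=\langle f,(I-P)f\rangle .
\]
The targets of interest lie in the unit ball of the kernel's Hilbert space, meaning that $f=\sum_j b_j\sqrt{\sigma_j}\,e_j$ with $\|f\|_K^2=\sum_j b_j^2\le1$. The policy may depend on the representation and on $\mathcal X$, but not on $f$.

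\citet{bach} showed that if we sample according to ridge leverage scores, then
\begin{equation}\label{bachbound}
m\ge5\,d(\lambda)\log\frac{16\,d(\lambda)}{\delta},\qquad d(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda},
\end{equation}
draws give error $4\lambda$ with probability $1-\delta$. He also proved a lower bound that matches up to logarithmic terms. The same logarithm appears in later guarantees for regression \cite{rudi,avron} and for Nystr\"om approximation \cite{musco}, where it is still part of the standard bound \cite{survey}. Volume sampling removes it \cite{belhadji}, but its samples are dependent.

Does independent sampling need the logarithm? Bach's guarantee holds for all targets at once, and in that form the answer is yes, because of the coupon collector \cite{iid}. But a regression problem has one target, and so does a quadrature problem. For a target that is unknown but fixed, the question has to our knowledge remained open outside special cases such as Sobolev spaces \cite{sobolev}.

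We answer it for every kernel. The two quantities that matter are
\begin{equation}\label{gammas}
\gamma(\lambda)=\sum_j\log\Big(1+\frac{\sigma_j}{\lambda}\Big),\qquad
\bar\gamma(\lambda)=\sum_j\log\Big(1+\min\Big\{\frac{\sigma_j}{\lambda},\,j\Big\}\Big).
\end{equation}
The first is $\log\det(I+L/\lambda)$, familiar as information gain \cite{srinivas}. For the best policy and the worst representation, error $\lambda$ with probability $1/2$ takes $\Theta(\bar\gamma(\lambda))$ draws. Expected error $\lambda$ takes $\Theta(\gamma(\lambda))$ draws, up to an additive $\log(\sigma_1/\lambda)$. The constants are universal. For polynomially decaying spectra both counts are $\Theta(d(\lambda))$.

Our starting point is the observation of \citet{sernau} that when features are sampled in proportion to their squared size, the representation cancels and only a trace remains. They use this to minimize the variance of kernel entries. We use it in a continuum of norms, and the traces add up to a log-determinant.

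Several other ingredients have precedents. Matching a sampling probability to a Sherman--Morrison denominator comes from spectral sparsification \cite{bss,leesun}, and log-determinants count the samples in online row sampling \cite{online}. Randomly pivoted Cholesky samples by squared residual size \cite{rpc,rpcquad}. In all of these methods each draw depends on the earlier ones. Independent samples at several scales remove a logarithm in Krieg's algorithm for recovering a function from its values \cite{krieg}. A log-determinant also counts samples in a heuristic for Gaussian process learning curves \cite{sollich}.

\section{Sampling by size}

Any $f$ in the unit ball can be written as $f=\E_\Omega[h(\omega)\phi_\omega]$ with $\E_\Omega h^2\le1$. Estimating this expectation by importance sampling gives
\[
\E\err(f)\le\E\Big\|f-\frac1m\sum_{i=1}^m\frac{h(\omega_i)}{q(\omega_i)}\phi_{\omega_i}\Big\|^2\le\frac1m\,\E_\Omega\Big[h(\omega)^2\,\frac{\|\phi_\omega\|^2}{q(\omega)}\Big].
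\]
The policy of \cite{sernau} is $q(\omega)=\|\phi_\omega\|^2/\tr L$. It makes the ratio on the right constant, so $\tr L/\lambda$ draws give error $\lambda$ for every representation.

This count takes no advantage of a decaying spectrum. Fortunately, the cancellation survives a change of norm. If we sample in proportion to $\langle\phi_\omega,A\phi_\omega\rangle$, the normalizing constant is $\tr(AL)$, which again does not involve $\phi$. We will use the family
\[
a_u(\omega)=\langle\phi_\omega,(uL+\lambda)^{-1}\phi_\omega\rangle,\qquad0\le u\le1.
\]
At $u=0$ this gives the policy above. At $u=1$ it is the ridge leverage score $\ell_\lambda(\omega)=a_1(\omega)$ used by Bach, whose mean is $d(\lambda)$. Since $uL+\lambda\succeq u(L+\lambda)$, we have
\begin{equation}\label{compare}
u\,a_u(\omega)\le\ell_\lambda(\omega).
\end{equation}

We record three facts for later. For every bounded $M\succeq0$,
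\begin{equation}\label{variational}
\langle f,(M+\lambda)^{-1}f\rangle=\max_{h\in H}\;2\langle f,h\rangle-\langle h,(M+\lambda)h\rangle,
\end{equation}
so the left side is convex and decreasing in $M$. If the range of $M$ lies in the span of the sampled features, then
\begin{equation}\label{projection}
I-P\preceq\lambda(M+\lambda)^{-1},
\end{equation}
since $M$ commutes with $P$ and vanishes on the orthogonal complement of the span. Finally, expanding in the eigenbasis shows that
\begin{equation}\label{ball}
\langle f,(L+\lambda)^{-1}f\rangle\le\|f\|_K^2 .
\end{equation}
Expectations of operators are understood through their quadratic forms. Features equal to zero contribute nothing and are left out of all sums.

\section{Sampling at every scale}

The policy we want is the average over $u$.

\begin{defn}
The \emph{integrated leverage score} of a feature is
\[
g_\lambda(\omega)=\int_0^1a_u(\omega)\,du=\int_\lambda^\infty\ell_s(\omega)\,\frac{ds}{s}.
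\]
\end{defn}

The two integrals agree under the substitution $s=\lambda/u$. For $0\le\theta<1$, equation \eqref{rep} gives
\begin{equation}\label{mass}
\E_\Omega\int_\theta^1a_u(\omega)\,du=\int_\theta^1\sum_j\frac{\sigma_j}{u\sigma_j+\lambda}\,du=\sum_j\log\frac{\lambda+\sigma_j}{\lambda+\theta\sigma_j}.
\end{equation}
In particular $\E_\Omega\,g_\lambda=\gamma(\lambda)$ for every representation.

The argument is cleanest when the number of draws is random. A \emph{Poisson sample of mean $m$} consists of $N$ i.i.d.\ draws from $q$, where $N$ is an independent Poisson variable with mean $m>0$. The parameter $\theta$ in the next theorem can be taken to be zero until Section~\ref{sec:lower}.

\begin{thm}\label{main}
Let $\lambda,\varepsilon>0$ and $0\le\theta<1$. Take any representation, and a Poisson sample of mean $m$ from a policy satisfying
\[
m\,q(\omega)\ge\int_\theta^1a_u(\omega)\,du+\frac4\varepsilon\,\ell_\lambda(\omega)\qquad\text{for all }\omega.
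\]
Then the importance sampling estimator $\tilde L=\frac1m\sum_{i=1}^N\phi_{\omega_i}\otimes\phi_{\omega_i}/q(\omega_i)$ satisfies
\[
\E\big(\lambda+\theta L+(1+\varepsilon)\tilde L\big)^{-1}\preceq(\lambda+L)^{-1}.
\]
\end{thm}

\begin{proof}
We will remove $L$ gradually and put samples in its place. The part of $L$ that has not yet been removed bounds the leverage of each new sample, whatever the other samples happen to be.

Define
\[
\eta_u=\frac{\varepsilon}{2\sqrt u},\qquad r(u,\omega)=\Big(1+\frac1{\eta_u}\Big)a_u(\omega).
\]
By \eqref{compare}, $a_u/\eta_u\le2\ell_\lambda/(\varepsilon\sqrt u)$, whose integral over $(0,1]$ is $4\ell_\lambda/\varepsilon$. Hence $\int_\theta^1r(u,\omega)\,du\le mq(\omega)$.

We may therefore give each sample $\omega_i$, independently, a time $u_i\in(\theta,1]$ with density $r(u,\omega_i)/(mq(\omega_i))$, and discard the sample with the remaining probability. By the marking theorem \cite[Chapter 5]{poisson}, the retained pairs $(u_i,\omega_i)$ form a Poisson process $\Pi$ with intensity $r(u,\omega)\,du\,d\Omega(\omega)$. Almost surely it has finitely many points, all with distinct times.

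Give each retained sample the weight $w_i=\eta_{u_i}/a_{u_i}(\omega_i)$, and each discarded sample the weight $w_i=0$. For $\theta\le u\le1$ let
\[
Q_u=\Big(\lambda+uL+\sum_{i:\,u_i>u}w_i\,\phi_{\omega_i}\otimes\phi_{\omega_i}\Big)^{-1}.
\]
Then $Q_1=(\lambda+L)^{-1}$, and $Q_u\preceq(\lambda+uL)^{-1}$ for every outcome.

Fix $f\in H$, and follow $\langle f,Q_uf\rangle$ as $u$ falls from $1$ to $\theta$. Between sample times it grows at rate $\langle Q_uf,LQ_uf\rangle$. At each sample time it drops by an amount given by the Sherman--Morrison formula. Altogether,
\begin{equation}\label{path}
\langle f,Q_\theta f\rangle=\langle f,Q_1f\rangle+\int_\theta^1\langle Q_uf,LQ_uf\rangle\,du-\sum_{(u,\omega)\in\Pi}\frac{\langle\phi_\omega,Q_uf\rangle^2}{a_u(\omega)/\eta_u+\langle\phi_\omega,Q_u\phi_\omega\rangle}.
\end{equation}
Since $\langle\phi_\omega,Q_u\phi_\omega\rangle\le a_u(\omega)$, each denominator is at most $r(u,\omega)$.

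The Mecke equation \cite[Chapter 4]{poisson} says that a Poisson process with intensity measure $\mu$ satisfies $\E\sum_{z\in\Pi}G(z,\Pi\setminus\{z\})=\int\E\,G(z,\Pi)\,d\mu(z)$ for every measurable $G\ge0$. The operator $Q_u$ does not involve the point at time $u$, so the intensity cancels the denominator:
\[
\E\sum_{(u,\omega)\in\Pi}\frac{\langle\phi_\omega,Q_uf\rangle^2}{r(u,\omega)}
=\int_\theta^1\!\int\E\langle\phi_\omega,Q_uf\rangle^2\,d\Omega(\omega)\,du
=\E\int_\theta^1\langle Q_uf,LQ_uf\rangle\,du .
\]
The last step is \eqref{rep}, and the result is finite because $\|Q_u\|\le1/\lambda$. Taking expectations in \eqref{path} now gives $\E\langle f,Q_\theta f\rangle\le\langle f,Q_1f\rangle$.

It remains to get rid of the times. Conditionally on $N$ and the samples $\omega_1,\dots,\omega_N$, the weight $w_i$ has mean
\[
\int_\theta^1\frac{\eta_u}{a_u(\omega_i)}\,\frac{r(u,\omega_i)}{mq(\omega_i)}\,du=\frac{1}{mq(\omega_i)}\int_\theta^1(1+\eta_u)\,du\le\frac{1+\varepsilon}{mq(\omega_i)}.
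\]
By \eqref{variational}, $\langle f,Q_\theta f\rangle$ is convex and decreasing in the weights. Jensen's inequality shows that its conditional mean is at least $\langle f,(\lambda+\theta L+(1+\varepsilon)\tilde L)^{-1}f\rangle$, which completes the proof.
\end{proof}

If we only care about the span, the weights are irrelevant and we can send $\varepsilon$ to infinity.

\begin{corr}\label{span}
Suppose that $mq\ge g_\lambda$. Then a Poisson sample of mean $m$ satisfies
\begin{equation}\label{exact}
\E[I-P]\preceq\lambda(L+\lambda)^{-1}.
\end{equation}
If $m$ is an integer, a sample of exactly $m$ draws satisfies $\E[I-P]\preceq2\lambda(L+\lambda)^{-1}$. In particular, for every representation, $\lceil\gamma(\lambda)\rceil$ draws from $q=g_\lambda/\gamma(\lambda)$ give
\[
\E\err(f)\le2\lambda\|f\|_K^2 .
\]
\end{corr}

To see this, add an independent Poisson sample of mean $4d(\lambda)/\varepsilon$ from the policy $\ell_\lambda/d(\lambda)$. The union is a Poisson sample to which Theorem~\ref{main} applies with $\theta=0$, so by \eqref{projection} it satisfies \eqref{exact}. The added sample is empty with probability $e^{-4d(\lambda)/\varepsilon}$. The original sample therefore satisfies $e^{-4d(\lambda)/\varepsilon}\,\E[I-P]\preceq\lambda(L+\lambda)^{-1}$, and we let $\varepsilon\to\infty$.

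For the second claim, let $P_n$ be the projection after $n$ draws. More draws can only enlarge the span, so $\E[I-P_N]\succeq\Prob(N\le m)\,\E[I-P_m]$. A Poisson variable with integer mean $m$ has median $m$ \cite{choi}, so this probability is at least $1/2$. The last claim follows from \eqref{ball}.

The policy is close to what leverage score methods already compute. Since $\ell_s/2\le\ell_{2s}\le\ell_s$, the sum $(\log2)\sum_{k\ge0}\ell_{2^k\lambda}$ lies between $g_\lambda$ and $2g_\lambda$, and Corollary~\ref{span} only needs an overestimate. Existing algorithms estimate leverage scores along such a geometric sequence of scales \cite{bless}.

Nothing so far has used the fact that $H$ is an $L^2$ space. Two other choices give results on quadrature and on Nystr\"om approximation.

\begin{corr}\label{others}
\emph{(a)} Suppose that $K$ is measurable and its reproducing kernel Hilbert space $F$ is separable. There is a density from which $\lceil\gamma(\lambda)\rceil$ i.i.d.\ nodes $x_i$ satisfy, for every $h\in L^2(\mathcal X)$,
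\[
\E\,\min_c\sup_{\|f\|_F\le1}\Big(\int fh\,d\mathcal X-\sum_ic_if(x_i)\Big)^2\le2\lambda\|h\|^2 .
\]
\emph{(b)} Let $A$ be a positive semidefinite $n\times n$ matrix. Keep each column $i$ independently with probability $1-\exp(-[\log(I+A/\lambda)]_{ii})$. The expected number kept is at most $\log\det(I+A/\lambda)$, and the Nystr\"om approximation $\hat A$ built from them satisfies
\[
\E[A-\hat A]\preceq\lambda A(A+\lambda)^{-1}.
\]
\end{corr}

For (a), use the features $K(x,\cdot)\in F$ with $x\sim\mathcal X$. If $\iota:F\to L^2(\mathcal X)$ is the inclusion, their second moment is $\iota^*\iota$, which has the same nonzero eigenvalues as $L=\iota\iota^*$. The squared quadrature error is $\err(\iota^*h)$, and $\iota(\iota^*\iota+\lambda)^{-1}\iota^*\preceq I$. For (b), use the columns of $\sqrt n\,A^{1/2}$ as features, with $\Omega$ uniform, so that $L=A$ and $\hat A=A^{1/2}PA^{1/2}$. When $mq=g_\lambda$, the numbers of copies of the columns are independent Poisson variables with means $[\log(I+A/\lambda)]_{ii}$. Now apply \eqref{exact}.

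The bound in (b) is exactly the expected residual of the determinantal point process that picks a set $S$ with probability proportional to $\det(A_{SS}/\lambda)$ \cite{dkm}. That process uses $d(\lambda)$ columns on average. Independent coins are at least as accurate using $\gamma(\lambda)$.

\section{Ridge regression}

Bach's theorem also bounds the coefficients of the approximation, which matters for learning. Theorem~\ref{main} does this too, and it has a version with a fixed number of draws.

\begin{thm}\label{ridge}
Let $\lambda,\varepsilon>0$. Take any representation, and exactly $m$ draws from a policy with $mq\ge2g_\lambda+24\,\ell_\lambda/\varepsilon$. Such a policy exists whenever
\[
m\ge2\gamma(\lambda)+24\,d(\lambda)/\varepsilon .
\]
Then the unbiased estimator $\hat L=\frac1m\sum_{i=1}^m\phi_{\omega_i}\otimes\phi_{\omega_i}/q(\omega_i)$ satisfies
\[
(L+\lambda)^{-1}\preceq\E(\hat L+\lambda)^{-1}\preceq(1+\varepsilon)(L+\lambda)^{-1}.
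\]
\end{thm}

\begin{proof}
Fix $f$. Write $F(M)=\langle f,(M+\lambda)^{-1}f\rangle$ and $h=(L+\lambda)^{-1}f$, and let
\[
D(M)=F(M)-2\langle f,h\rangle+\langle h,(M+\lambda)h\rangle .
\]
By \eqref{variational}, $D$ is convex and nonnegative. If $M$ is random with mean $L$, then $\E D(M)=\E F(M)-F(L)$. This proves the left inequality.

Let $N$ be Poisson with mean $\nu=m/2$, and let $\tilde L$ be the estimator from the corresponding Poisson sample. It has mean $L$. Theorem~\ref{main} applies with $\theta=0$ and with $\varepsilon/3$ in place of $\varepsilon$. Since $F(M)\le(1+\varepsilon/3)F((1+\varepsilon/3)M)$, it gives
\[
\E D(\tilde L)\le\tfrac\varepsilon3F(L).
\]

We next find an event on which $N\le m$ and $N$ still has mean $\nu$. Let $k=\lfloor\nu\rfloor$ and $\delta=\Prob(N=m)/\Prob(N=k)$. Because $k$ is a mode of $N$, we have $\delta\le\Prob(N=m)/\Prob(N=m-1)=1/2$. Toss an independent coin that lands heads with probability $\delta$. Let $\mathcal G$ be the event $\{N\le m\}$ with the event $\{N\le k\text{ and heads}\}$ removed. The identity $\E[(\nu-N)\mathbf 1_{N\le n}]=\nu\,\Prob(N=n)$ gives
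\[
\E[(\nu-N)\mathbf 1_{\mathcal G}]=\nu\,\Prob(N=m)-\delta\nu\,\Prob(N=k)=0 .
\]
By Chebyshev's inequality $\Prob(N>m)\le\nu/(\nu+1)^2\le1/4$, so $\Prob(\mathcal G)\ge3/8$.

Given $\mathcal G$, we can generate the Poisson sample by making $m$ draws and keeping a uniformly random subset of size $N$. The mean of $\tilde L$ given $\mathcal G$ and these $m$ draws is $(\E[N\mid\mathcal G]/\nu)\hat L=\hat L$. By convexity and nonnegativity,
\[
\E D(\hat L)\le\E[D(\tilde L)\mid\mathcal G]\le\tfrac83\,\E D(\tilde L)\le\varepsilon F(L).\qedhere
\]
\end{proof}

The optimal value of ridge regression on the sampled features is
\[
\min_\beta\Big\|f-\sum_{i=1}^m\frac{\beta_i\,\phi_{\omega_i}}{\sqrt{q(\omega_i)}}\Big\|^2+\lambda m\|\beta\|^2=\lambda\langle f,(\hat L+\lambda)^{-1}f\rangle .
\]
Theorem~\ref{ridge} says that its mean is within a factor $1+\varepsilon$ of the value for the exact kernel, for every $f\in H$. With $\varepsilon=1$ and $\|f\|_K\le1$, we get expected error at most $2\lambda$ and $\E\|\beta\|^2\le2/m$. This is the scale of Bach's coefficient bound. Since $d\le\gamma$, it takes only $\lceil26\gamma(\lambda)\rceil$ draws.

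The gap between the two sides of Theorem~\ref{ridge} is known as inversion bias. Approximate leverage score sampling can have bias of order $d/m$ \cite{less}. Earlier upper bounds for row sampling, which treat the unregularized inverse, use at least order $d\log d$ rows and condition on a good event \cite{niu}. Here there is no conditioning, and the term in $1/\varepsilon$ carries no logarithm.

\section{No policy does better}\label{sec:lower}

We now turn to lower bounds. Every kernel has an \emph{eigenfunction representation}, in which $\omega=j$ with probability $\sigma_j/\tr L$ and $\phi_j=\sqrt{\tr L}\,e_j$. Suppose a policy picks $j$ with probability $p_j$. A Poisson sample of mean $m$ misses $j$ with probability $e^{-mp_j}$. So \eqref{exact} holds if and only if $mp_j\ge\log(1+\sigma_j/\lambda)$ for every $j$, which is precisely the condition $mq\ge g_\lambda$. For the guarantee \eqref{exact}, both our policy and the count $\gamma(\lambda)$ are exactly optimal.

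One might hope to save draws by asking only for a small error on the unit ball. The next theorem shows how little can be saved.

\begin{defn}
Let $m_{\mathrm{mean}}(\lambda)$ be the least $m$ such that every representation of $K$ has a policy under which $m$ draws give $\E\err(f)\le\lambda$ for each $f$ with $\|f\|_K\le1$. Define $m_{\mathrm{prob}}(\lambda)$ in the same way, with the requirement $\Prob(\err(f)\le\lambda)\ge1/2$.
\end{defn}

\begin{thm}\label{sharp}
There is a universal constant $C$ such that, for every kernel and every $0<\lambda<\sigma_1/2$,
\[
\frac{\gamma(\lambda)-\log(\sigma_1/\lambda)}{7}\le m_{\mathrm{mean}}(\lambda)\le\lceil2\gamma(\lambda)\rceil
\qquad\text{and}\qquad
\frac{\bar\gamma(\lambda)}{11}\le m_{\mathrm{prob}}(\lambda)\le C\,\bar\gamma(\lambda).
\]
\end{thm}

\begin{proof}
\emph{Upper bounds.} The bound on $m_{\mathrm{mean}}$ is Corollary~\ref{span} at $\lambda/2$, since $\gamma(\lambda/2)\le2\gamma(\lambda)$.

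For $m_{\mathrm{prob}}$, put $\lambda'=\lambda/16$ and $d'=d(\lambda')\ge1/2$. Apply Theorem~\ref{main} at $\lambda'$ with $\varepsilon=4$ and $\theta=1/(16d')$, choosing the policy and the Poisson mean $\nu$ so that its hypothesis holds with equality. Let $B=\lambda'+\theta L+5\tilde L$. Then $\E\tr(LB^{-1})\le d'$, and $\E\langle f,B^{-1}f\rangle\le1$ for any $f$ in the unit ball. By Markov's inequality, with probability at least $3/4$ we have both
\[
\theta\tr(LB^{-1})\le\tfrac12\qquad\text{and}\qquad\langle f,B^{-1}f\rangle\le8 .
\]
The first inequality implies $\theta L\preceq B/2$, and hence $\lambda'+5\tilde L\succeq B/2$. Then \eqref{projection} and the second inequality give $\err(f)\le16\lambda'=\lambda$. The first $\lceil4\nu\rceil$ draws contain the Poisson sample with probability at least $3/4$. So $m_{\mathrm{prob}}(\lambda)\le\lceil4\nu\rceil$.

To bound $\nu$, write $\log_+=\max\{\log,0\}$. The $j$th term of \eqref{mass} at $\lambda'$ is at most both $\log(1+\sigma_j/\lambda')$ and $\log(16d')$. It is therefore at most
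\[
\log\big(1+\min\{\sigma_j/\lambda',j\}\big)+\log_+(16d'/j).
\]
The second terms sum to at most $\int_0^{16d'}\log(16d'/s)\,ds=16d'$, so $\nu\le\bar\gamma(\lambda')+17d'$. Comparing term by term gives $d'\le\bar\gamma(\lambda')/\log2$ and $\bar\gamma(\lambda')\le16\bar\gamma(\lambda)$. Since $\bar\gamma(\lambda)\ge\log2$, the upper bound follows.

\emph{The small eigenvalues.} Let $m$ be either $m_{\mathrm{mean}}(\lambda)$ or $m_{\mathrm{prob}}(\lambda)$, and write $t_j=\sigma_j/\lambda$. Note that $m\ge1$. We first show that
\begin{equation}\label{tail}
\sum_{j>2m}t_j\le4m .
\end{equation}
This step adapts the lower bounds of \citet{periodic} for integrating periodic functions. Consider the representation in which $\omega$ is uniform on $[0,2\pi)$ and
\[
\phi_\omega=\sqrt{\sigma_1}\,e_1+\sum_{k\ge1}\Big(\sqrt{2\sigma_{2k}}\cos(k\omega)\,e_{2k}+\sqrt{2\sigma_{2k+1}}\sin(k\omega)\,e_{2k+1}\Big).
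\]
Take any $\omega_1,\dots,\omega_m$ and real $c_1,\dots,c_m$, and set $z_k=\sum_lc_le^{\mathrm ik\omega_l}$. For the target $f=\sqrt{\sigma_1}e_1$,
\[
\Big\|f-\sum_lc_l\phi_{\omega_l}\Big\|^2\ge\sigma_1(1-z_0)^2+2\sum_{k\ge1}\sigma_{2k+1}|z_k|^2 .
\]
The Hermitian matrix $T=(z_{j-k})_{0\le j,k\le n}$ has rank at most $m$, so $(\tr T)^2\le m\tr T^2$. We have $\tr T=(n+1)z_0$ and $\tr T^2\le(n+1)(z_0^2+2\sum_{k=1}^n|z_k|^2)$. It follows that
\[
2\sum_{k=1}^n|z_k|^2\ge\frac{z_0^2}{m}\max\{n+1-m,0\}\qquad\text{for every }n .
\]
Summing by parts against the nonincreasing sequence $\sigma_{2k+1}$, we get
\[
2\sum_{k\ge1}\sigma_{2k+1}|z_k|^2\ge\frac{z_0^2}m\sum_{k\ge m}\sigma_{2k+1}\ge\tau z_0^2,\qquad\text{where }\tau=\frac1{2m}\sum_{j>2m}\sigma_j .
\]
Minimizing over $z_0$ shows that every sample has $\err(f)\ge\sigma_1\tau/(\sigma_1+\tau)\ge\frac12\min\{\sigma_1,\tau\}$. Some sample has $\err(f)\le\lambda<\sigma_1/2$. Therefore $\tau\le2\lambda$, which is \eqref{tail}.

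\emph{The large eigenvalues.} Now take a successful policy $(p_j)$ for the eigenfunction representation. Write the probability of missing $j$ as $(1-p_j)^m=e^{-n_j}$. For any $c>0$, the inequality $1-e^{-y}\ge y/(1+y)$ gives $p_j\ge\min\{n_j,c\}/(m+c)$. Summing over $j$,
\begin{equation}\label{budget}
\sum_j\min\{n_j,c\}\le m+c .
\end{equation}

Suppose $m=m_{\mathrm{mean}}(\lambda)$. The target $\sqrt{\sigma_j}e_j$ has expected error $\sigma_je^{-n_j}$, so $n_j\ge\log_+t_j$. Taking $c=\log t_1$ in \eqref{budget} gives $\sum_j\log_+t_j\le m+\log t_1$. Together with \eqref{tail},
\[
\gamma(\lambda)\le\sum_{j\le2m}(\log2+\log_+t_j)+\sum_{j>2m}t_j\le7m+\log t_1 .
\]

Suppose instead that $m=m_{\mathrm{prob}}(\lambda)$. Fix $s>0$ and let $k=\lceil e^s\rceil\le2e^s$. We claim that fewer than $k$ indices have both $t_j>2e^s$ and $n_j<s$. Otherwise, let $J$ be a set of $k$ such indices, and consider the target $f=k^{-1/2}\sum_{j\in J}\sqrt{\sigma_j}e_j$. Missing any $j\in J$ gives $\err(f)\ge\sigma_j/k>\lambda$. Multinomial counts are negatively associated \cite{na}, so the probability of hitting all of $J$ is at most
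\[
\prod_{j\in J}(1-e^{-n_j})\le(1-e^{-s})^k\le1/e<1/2 .
\]
This contradicts the success of the policy. Hence
\[
\#\{j:t_j>2e^s\}\le\#\{j:n_j\ge s\}+e^s .
\]
Integrate over $0<s<c$, where $c=\log(2m)\le m$, and use \eqref{budget}. The result is
\[
\sum_j\min\{\log_+(t_j/2),c\}\le(m+c)+2m\le4m .
\]
For $j\le2m$ we have $\log(1+\min\{t_j,j\})\le\log3+\min\{\log_+(t_j/2),c\}$. Using \eqref{tail} for the other indices, we conclude that $\bar\gamma(\lambda)\le2m\log3+4m+4m\le11m$.
\end{proof}

Some additive correction is needed in the first lower bound, because one draw is enough for a kernel of rank one. If the rank is infinite, $\log(\sigma_1/\lambda)=o(\gamma(\lambda))$ as $\lambda\to0$.

Theorem~\ref{sharp} tells us when the logarithm in \eqref{bachbound} is needed. At most $2d$ eigenvalues exceed $\lambda$, and the others contribute at most $2d$ to $\bar\gamma$. So $\bar\gamma\le2d\log(1+2d)+2d$, and our count is never of larger order than Bach's. For $\sigma_j=e^{-j}$ the two have the same order, with $\bar\gamma\asymp d\log d$, while a bound on the mean takes $\gamma\asymp d^2$ draws. Polynomial decay behaves differently.

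\section{Polynomial spectra need no logarithm}

Theorem~\ref{sharp} concerns the worst representation of a kernel. When the spectrum decays polynomially, the worst and the best have the same rate.

\begin{corr}\label{poly}
Suppose $c_1j^{-\alpha}\le\sigma_j\le c_2j^{-\alpha}$ with $c_1>0$ and $\alpha>1$. For every representation and every $m\ge1$, there is a $\lambda$ such that $m$ draws from $g_\lambda/\gamma(\lambda)$ give
\[
\sup_{\|f\|_K\le1}\E\err(f)\asymp m^{-\alpha},
\]
with constants depending only on $\alpha,c_1,c_2$. No random subspace of dimension $m$ has a better rate, however it is generated.
\end{corr}

For the upper bound, choose $\lambda$ with $\gamma(\lambda)=m$. Then
\[
m\le\int_0^\infty\log(1+c_2s^{-\alpha}/\lambda)\,ds=C_\alpha(c_2/\lambda)^{1/\alpha},
\]
so $\lambda=O(m^{-\alpha})$ and Corollary~\ref{span} applies. For the lower bound, a projection of rank at most $m$ satisfies $\sum_{j\le2m}\langle e_j,(I-P)e_j\rangle\ge m$. One of the targets $\sqrt{\sigma_j}e_j$ with $j\le2m$ must therefore have expected error at least $\sigma_{2m}/2$.

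In this setting \eqref{bachbound} gives the rate $(\log m/m)^\alpha$. A more careful analysis of leverage score sampling could not have reached $m^{-\alpha}$, as our last result shows.

\begin{prop}
Let $\sigma_j=j^{-\alpha}$ with $\alpha>1$, and use the eigenfunction representation. There is a $c>0$ such that, for all large $m$ and every $s>0$, taking $m$ draws from the policy $\ell_s/d(s)$ gives
\[
\sup_{\|f\|_K\le1}\E\err(f)\ge c\,(\log m)^{\alpha-1}m^{-\alpha}.
\]
\end{prop}

\begin{proof}
The policy picks $j$ with probability $p_j=\sigma_j/((\sigma_j+s)d(s))$, and the target $\sqrt{\sigma_j}e_j$ has expected error $\sigma_j(1-p_j)^m$.

If $d(s)\ge2m/\log m$, then $p_1\le(\log m)/(2m)\le1/2$. The expected error for $j=1$ is at least $e^{-2mp_1}\ge1/m$, which is enough.

Otherwise fewer than $4m/\log m$ eigenvalues exceed $s$. Hence, for some $c'>0$ depending only on $\alpha$,
\[
s\,d(s)\ge\frac12\sum_{\sigma_j\le s}\sigma_j\ge b,\qquad\text{where }b=c'\Big(\frac{\log m}m\Big)^{\alpha-1}.
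\]
Let $j$ be the first index with $\sigma_j\le b/(2m)$. For large $m$ we have $j\ge2$, so $\sigma_j\ge2^{-\alpha}b/(2m)$. Also $p_j\le\sigma_j/b\le1/(2m)$, so $j$ is missed with probability at least $1/2$. The expected error is at least $2^{-\alpha-2}b/m$.
\end{proof}

A small ridge parameter spreads the draws so thinly that the leading eigenfunctions are missed too often, and a large one neglects the smaller eigenvalues. Integrating over the parameter gives the $j$th eigenfunction $\log(1+\sigma_j/\lambda)$ draws on average, which is the number it needs. By Theorem~\ref{main}, the same total is enough for every other representation.

\end{document}
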